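# Sharp Distance-Awareness Bounds for Gaussian Processes and Distributional Gaussian Process Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many out-of-distribution detectors rely on the variance of a Gaussian Process being large far from its inducing points. We determine exactly how far is far enough. For the squared exponential kernel with unit variance and lengthscale, the variance at distance at least $r$ from $M$ inducing points is at least $\mathbb P(\mathrm{Poisson}(r^2)\ge M)$. This holds for every configuration in every dimension, and it is optimal for every $M$ and $r$. For an arbitrary list of distances we find the worst case up to universal constants.

From the sharp inequality we compute the exact worst-case outlier score of Distributional Gaussian Process networks of any depth. The score has a phase transition in a gain that can be read off the trained parameters. Above the critical gain, distant inputs keep a high variance through any number of layers, with no Lipschitz or injectivity assumption. Below it, a network of bounded depth can give zero variance to an arbitrarily distant input. Deep Gaussian Processes that sample their hidden layers have no such guarantee at any gain.

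**Keywords:** Gaussian Processes, Distance Awareness, Out-of-distribution Detection

## 1. Introduction

A segmentation model trained on healthy anatomy will eventually be shown a scan unlike its training data, and it should report this. A common design uses the variance of a Gaussian Process (GP) as an out-of-distribution (OOD) score. Liu et al. (2020) and van Amersfoort et al. (2021) put the GP on top of a feature extractor constrained to preserve distances. Popescu et al. (2022) build the whole network from Distributional GP (DistGP) layers, each of which sees the mean and the variance of the previous layer through a Wasserstein-2 kernel.

Two expectations underlie this last design. The first is that a GP is *distance-aware*, so that a distant input has high variance. The second is that passing the variance forward keeps an outlier recognisable at the output. Inducing points and weights are free parameters, so a guarantee that comes from the architecture must hold wherever training puts them. We find the best possible guarantee of each kind.

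### 1.1 Distance and predictive variance

The variance of a squared exponential GP can vanish away from the data as observations accumulate (Vazquez and Bect, 2010). For a large number $M$ of points in a bounded interval, Yarotsky (2013, Theorem 2) gives pointwise upper and lower bounds whose ratio is $e^{3M}$. Karvonen and Suzuki (2022) determine the minimal worst-case error on an interval up to a subexponential factor. Karvonen and Oates (2026) prove factorial upper bounds on intervals and Cartesian grids, and argue from them that the kernel is overconfident.

OOD detection needs a lower bound for unstructured points, in high dimension, at distances where the variance is of order one. To our knowledge, no sharp bound of this kind was known.

Our inequality has a precursor in quantum optics. Squared exponential features are coherent states, and *sequential nulling* receivers exclude such states one at a time by waiting for photon counts (Bondurant, 1993; van Enk, 2002; Nair et al., 2014). The lower bound in Theorem 1 is the probability that such a receiver excludes all $M$ alternatives, and it can also be derived that way. We give a direct proof and show that the resulting distance guarantee is optimal.

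### 1.2 Propagating uncertainty through depth

Dunlop et al. (2018) study the collapse of deep GP priors, and Kozdoba and Mannor (2026) locate a sharp threshold for it. These results concern distances between prior features. The OOD score, by contrast, is a variance conditioned on inducing points. Popescu et al. (2020, 2022) argue that Wasserstein kernels preserve this variance, using a two-layer analysis with specially placed inducing points. We treat all depths and placements.

### 1.3 Contributions

- We prove a sharp, dimension-free lower bound on the variance of a squared exponential GP (Theorem 1).
- We characterise the worst case for any list of distances up to universal constants. On an interval, this determines the variance up to a factor independent of $M$ (Theorem 2, Corollary 3).
- We show that every kernel must lose a factor of order $\sqrt{\min(d,\log M)}$ in distance in dimension $d$ (Theorem 4).
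- We compute the exact worst-case score of DistGP networks and their critical gain, and we separate them from sampled deep GPs (Theorem 5, Corollary 6, Proposition 7).

## 2. Background

We first define the variance used as an OOD score, and then the networks that propagate it.

### 2.1 Distributional variance

Measure each coordinate in units of its lengthscale and let $k(x,y)=e^{-|x-y|^2/2}$, with feature map $\phi$. For distinct inducing points $Z=\{z_1,\dots,z_M\}\subset\mathbb R^d$, define

$$V(x\mid Z)=1-K_{xZ}K_{ZZ}^{-1}K_{Zx}=\operatorname{dist}^2\big(\phi(x),\operatorname{span}\phi(Z)\big). \tag{1}$$

We set $V(x\mid\emptyset)=1$. A sparse variational GP with kernel $\sigma^2k$ has predictive variance

$$\sigma^2V(x\mid Z)+K_{xZ}K_{ZZ}^{-1}SK_{ZZ}^{-1}K_{Zx}, \tag{2}$$

where $S\succeq0$ is the variational covariance. The first term is the *distributional variance*. The second is the nonnegative *within-data variance*. Throughout, we write

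$$\Pi_M(\lambda)=\mathbb P(\mathrm{Poisson}(\lambda)\ge M)=e^{-\lambda}\sum_{n\ge M}\frac{\lambda^n}{n!}.$$

### 2.2 DistGP layers

We use the architecture of Popescu et al. (2022), with unpadded convolutions. A dense network is the case of a single spatial position.

Layer 1 applies a sparse variational GP to each image patch. Every layer $l$ outputs a Gaussian at each position $p$ and channel $c$, with variance $v_l(p,c)$ of the form (2). The channels of a layer share its kernel and inducing points. We write $\sigma_l^2h_l(p)$ for their distributional variance, so that

$$0\le h_l(p)\le1,\qquad v_l(p,c)\ge\sigma_l^2h_l(p). \tag{3}$$

For $l\ge2$, a filter $A_l$ produces Gaussian pre-activations. Channel $i$ has a mean $m_i(p)$ and variance

$$s_i(p)^2=\sum_{q,c}A_l(q,c,i)^2\,v_{l-1}(p+q,c). \tag{4}$$

The layer then applies a sparse variational GP with the Wasserstein kernel of Bachoc et al. (2018),

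$$\sigma_l^2\exp\Big(-\sum_i\frac{W_2^2(\mu_i,\mu_i')}{2\ell_{l,i}^2}\Big).$$

For univariate Gaussians, $W_2^2=(m-m')^2+(s-s')^2$. The kernel is therefore $\sigma_l^2k$ in the coordinates $(m_i/\ell_{l,i},\,s_i/\ell_{l,i})_i$. The inducing points are also Gaussians, with standard deviations $s_{j,i}\ge0$.

Define the **gain** and the **spread** of layer $l$ by

$$\gamma_l^2=\sigma_{l-1}^2\sum_{q,c,i}\frac{A_l(q,c,i)^2}{\ell_{l,i}^2},\qquad \tau_l^2=\max_j\sum_i\frac{s_{j,i}^2}{\ell_{l,i}^2}.$$

The gain measures how strongly the layer responds to incoming uncertainty. The spread measures how uncertain its inducing points are. The OOD score of an $L$-layer network is a differential entropy, which is an increasing function of $h_L$.

## 3. Distance Awareness of a Single GP

### 3.1 A sharp inequality

**Theorem 1.** *Let $x\notin Z$ and $r_j=|x-z_j|$. Let $E_1,\dots,E_M$ be independent exponential variables of mean one. In every dimension,*

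$$V(x\mid Z)\ \ge\ \mathbb P\Big(\sum_{j=1}^M\frac{E_j}{r_j^2}\le1\Big). \tag{5}$$

*Moreover, for all $d\ge1$, $M\ge1$ and $r>0$,*

$$\inf\big\{V(x\mid Z):\ |Z|\le M,\ \operatorname{dist}(x,Z)\ge r\big\}=\Pi_M(r^2). \tag{6}$$

*The infimum is approached when $M$ points on a line through $x$ merge at distance $r$.*

See Appendix A for the proof.

**Remark.** The function $\Pi_M(r^2)$ rises from near zero to near one at $r=\sqrt M+O(1)$. So $M$ inducing points can hide an input almost $\sqrt M$ lengthscales away, but no further, and extra dimensions do not help them.

Markov's inequality in (5) gives $V\ge1-\sum_jr_j^{-2}$. A large *harmonic* mean of the squared distances thus certifies a high variance. The arithmetic mean, used in the definition of distance awareness adopted by Popescu et al. (2022), cannot do so, because it may be arbitrarily large at an inducing point.

Since the dimension is arbitrary, (5) holds for every kernel $e^{-\rho^2/2}$ whose metric $\rho$ embeds isometrically in Hilbert space. This includes the Wasserstein-2 kernel on non-Gaussian distributions on $\mathbb R$.

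### 3.2 Arbitrary distances

When the distances differ, the relevant quantity is how quickly the distance to the $j$-th nearest inducing point grows. Order the points so that $0<r_1\le\dots\le r_M$, and put

$$\Phi(a)=\min_{0\le n\le M}\ \prod_{j=1}^n\frac{a\,r_j^2}{j},$$

where the empty product is one.

**Theorem 2.**

*(a) If $r_j^2\ge2\pi j$ for all $j$, then $V(x\mid Z)\ge0.9$, for any $M$ and $d$. The constant $2\pi$ is optimal: for $0<b<2\pi$, the points $z_j=\sqrt{bj}$ in $\mathbb R$ give $V(0\mid Z)\to0$ as $M\to\infty$.*

*(b) Every configuration satisfies $V(x\mid Z)\ge0.9\,\Phi(1/20)$. If $x$ and $Z$ lie on a line, then also $V(x\mid Z)\le\Phi(1)$.*

**Corollary 3.** *If $x$ and $Z$ lie in a segment of length $D$, then*

$$e^{-D^2}\,\frac{\prod_j r_j^2}{M!}\ \le\ V(x\mid Z)\ \le\ \frac{\prod_j r_j^2}{M!}.$$

Both statements are proved in Appendix B.

**Remark.** By (b) and the continuity of $\Phi$ in the distances, the infimum of the variance for a given list of distances lies between $0.9\,\Phi(1/20)$ and $\Phi(1)$, where tied distances are approached by distinct ones.

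For this kernel, Corollary 3 replaces Yarotsky's ratio $e^{3M}$ by a constant. It also removes the subexponential gap of Karvonen and Suzuki. Indeed, take lengthscale $1/\varepsilon$ on $[-1,1]$. The least uniform norm of a monic polynomial of degree $M$ is $2^{1-M}$, attained with Chebyshev nodes. Hence $\inf_Z\sup_x\sqrt{V(x\mid Z)}$ lies between $e^{-2\varepsilon^2}$ and $1$ times $2(\varepsilon/2)^M/\sqrt{M!}$.

### 3.3 Jitter and other kernels

Implementations often replace $K_{ZZ}$ by $K_{ZZ}+\eta I$, with $0<\eta<1$. Since $K_{ZZ}\succeq K_{Zx}K_{xZ}$, the resulting variance satisfies

$$V_\eta(x\mid Z)\ \ge\ 1-K_{xZ}(K_{Zx}K_{xZ}+\eta I)^{-1}K_{Zx}=\frac{\eta}{\eta+\sum_je^{-r_j^2}}. \tag{7}$$

Our lower bounds remain valid because $V_\eta\ge V$. In addition, (7) gives $V_\eta\ge1/2$ beyond distance $\sqrt{\log(M/\eta)}$. In high dimension, no kernel can improve on this logarithmic dependence on $M$.

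**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge1$ be an integer and $d\ge Cn$. Let $\kappa$ be any positive semidefinite kernel on $\mathbb R^d$ with $\kappa(x,x)=1$, such that $\kappa(x,y)\ge1-\theta$ whenever $|x-y|\le\varepsilon$. Then there are $x$ and $Z$ with*

$$|Z|\le C^n,\qquad\operatorname{dist}(x,Z)\ge\varepsilon\sqrt n,\qquad V_\kappa(x\mid Z)\le8\theta,$$

*where $V_\kappa$ is the squared feature distance in (1) for the kernel $\kappa$.*

See Appendix C for the proof.

**Remark.** Neither stationarity nor continuity is assumed. The theorem therefore covers kernels with a white-noise term, and deep kernels with any feature extractor fixed before $Z$ is chosen.

## 4. DistGP Networks & OOD Detection

### 4.1 The exact worst case at every depth

Fix a depth $L$, the widths and filter sizes, an integer $M\ge1$, and numbers $\gamma,\tau>0$. Call a network *admissible* if every layer has at most $M$ inducing points, and if $\gamma_l\ge\gamma$ and $\tau_l\le\tau$ for all $l\ge2$. Nothing else is assumed about its parameters or mean functions.

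An input is an *$r$-outlier* at output position $p$ if every first-layer patch in the receptive field of $p$ is at least $r$ lengthscales from every first-layer inducing point. Define the continuous nondecreasing map

$$T(h)=\Pi_M\Big(\big(\gamma\sqrt h-\tau\big)_+^2\Big),\qquad h\in[0,1],$$

and write $T^n$ for its $n$-th iterate.

**Theorem 5.** *Over all admissible networks and all $r$-outliers at $p$,*

$$\inf h_L(p)=T^{L-1}\big(\Pi_M(r^2)\big).$$

The results of this section are proved in Appendix D.

**Remark.** The lower bound uses only the variances, so it holds even when the mean features collapse to a constant. It is also unaffected by Wasserstein barycentre pooling, which averages standard deviations.

### 4.2 The critical gain

Define

$$\gamma_c(M,\tau)=\min_{\lambda>0}\frac{\tau+\sqrt\lambda}{\sqrt{\Pi_M(\lambda)}}, \tag{8}$$

and let $\lambda_c$ be a minimiser. One exists because the ratio diverges at both ends of $(0,\infty)$.

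**Corollary 6.**

*(a) If $\gamma\ge\gamma_c$, then every admissible network, of any depth, gives every $\sqrt{\lambda_c}$-outlier a value $h_L(p)\ge\Pi_M(\lambda_c)$.*

*(b) If $\gamma<\gamma_c$, there is a depth $L_0=L_0(M,\gamma,\tau)$ such that, for all $L\ge L_0$ and all $r$, some admissible network gives some $r$-outlier $h_L(p)=0$.*

*(c) We always have $\gamma_c\ge\tau+\sqrt M$. As $M\to\infty$ with $\tau$ fixed, $\gamma_c\sim\sqrt M$, $\lambda_c\sim M$ and $\Pi_M(\lambda_c)\to1$.*

**Remark.** For large $M$, the guarantee jumps at $\gamma_c$ from zero to almost the full prior variance. As $\tau\downarrow0$, $\gamma_c^2$ tends to $\inf_\lambda\lambda/\Pi_M(\lambda)$. For $M\ge2$, this is the average degree at which an $(M+1)$-core appears in a random graph (Pittel et al., 1996).

**Remark.** Part (a) gives a certificate that can be checked after training. Compute the gains and spreads, and calibrate a threshold for $h_L$ on in-distribution data at the desired false positive rate. If $\gamma\ge\gamma_c$ and the threshold is below $\Pi_M(\lambda_c)$, then *every* $\sqrt{\lambda_c}$-outlier is flagged.

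A high gain does not force inliers to have high scores. In a dense network, take $S=0$ and let the inducing points of each layer be the pre-activations of the first-layer inducing points. All spreads are then zero, and those inputs have $h_L=0$ at every gain and depth.

With jitter, the same induction can use (7) in place of (6). It keeps $h_L\ge1/2$ whenever $r^2\ge\log(M/\eta)$ and $\gamma\ge\sqrt2\,\big(\tau+\sqrt{\log(M/\eta)}\big)$.

### 4.3 Sampling the hidden layers

An ordinary deep GP passes a sample to the next layer. Consider width one, zero means, $S=0$, and the same inducing set $Z$ in all layers after the first. With gain $\gamma=\sigma/\ell$, the layers evolve as

$$y_{l+1}=\gamma\sqrt{h_l}\,\xi_l,\qquad h_{l+1}=V(y_{l+1}\mid Z), \tag{9}$$

where the $\xi_l$ are independent standard normals.

**Proposition 7.** *For every $\gamma>0$, the set $Z=\{0,1/(4\gamma)\}$ makes $h_l\to0$ almost surely in (9), for every input.*

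**Remark.** The DistGP network with these same parameters has $M=2$ and zero spread. By Corollary 6(a), it keeps distant inputs recognisable at all depths once $\gamma$ exceeds an absolute constant. Passing on the variance therefore gives a guarantee that sampling cannot give.

## 5. Discussion & Conclusion

We have found the exact distance guarantee of a squared exponential GP, and of a DistGP network of any depth. The results support the central idea of Popescu et al.: a Wasserstein kernel can carry outlier status through an arbitrarily deep network. The condition for this is a lower bound on the gain relative to the spread and the number of inducing points. Their Lipschitz normalisation bounds the filters from above, so it does not supply this condition. With their choice of 250 inducing points and no jitter, a guarantee at all depths needs $\gamma>\tau+15.8$.

These are worst-case results. The extremal networks have nearly coincident inducing points, and we do not claim that training produces them. Nor do we show that training reaches the critical gain. For unequal distances, Theorem 2 identifies the worst case only up to universal constants. We conjecture, but have not proved, that it is obtained by moving all the points onto one ray from $x$.

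## Appendix A. Proving the sharp inequality

**Proof of Theorem 1.** We vary the lengthscale and derive a differential inequality that removes one inducing point at a time.

For $t>0$, let $k_t(x,y)=e^{-t|x-y|^2/2}$, with feature map $\phi_t$. Put $z_0=x$. Let $V_m(t)$ be the variance at $x$ given $z_1,\dots,z_m$ under $k_t$. Then $V_0=1$ and

$$V_m(t)=\min_{c:\,c_0=1}\ \sum_{a,b=0}^mc_ac_b\,k_t(z_a,z_b).$$

The kernel matrix is invertible, so the minimiser $c=c(t)$ is smooth. It satisfies

$$\sum_bk_t(z_a,z_b)\,c_b=V_m(t)\,\mathbf 1_{\{a=0\}}. \tag{10}$$

By (10) and $c_0'=0$, the derivative of $c$ does not contribute to $V_m'$. Therefore

$$V_m'=-\tfrac12\sum_{a,b}c_ac_b\,|z_a-z_b|^2\,k_t(z_a,z_b).$$

Set $y_a=z_a-z_m$, so that $|y_0|=r_m$ and $y_m=0$. Substitute

$$-\tfrac12|z_a-z_b|^2=\langle y_a,y_b\rangle-\tfrac12|y_a|^2-\tfrac12|y_b|^2$$

and apply (10) to the last two terms. This gives

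$$V_m'=\Big\|\sum_ac_a\,y_a\otimes\phi_t(z_a)\Big\|^2-r_m^2V_m.$$

Contracting the tensor with the unit vector $e=y_0/r_m$ cannot increase its norm. The resulting vector $\sum_ac_a\langle y_a,e\rangle\phi_t(z_a)$ has coefficient $r_m$ on $\phi_t(x)$ and coefficient zero on $\phi_t(z_m)$. Its squared norm is therefore at least $r_m^2V_{m-1}$. Hence

$$V_m'\ge r_m^2\,(V_{m-1}-V_m).$$

Multiply by $e^{r_m^2t}$, integrate from $\delta$ to $t$, use $V_m(\delta)\ge0$, and let $\delta\downarrow0$:

$$V_m(t)\ge\int_0^tr_m^2e^{-r_m^2(t-u)}\,V_{m-1}(u)\,du.$$

The functions $F_m(t)=\mathbb P\big(\sum_{j\le m}E_j/r_j^2\le t\big)$ satisfy this recursion with equality, and $F_0=1$. By induction,

$$V_m(t)\ge F_m(t). \tag{11}$$

Taking $m=M$ and $t=1$ proves (5). If there are $m\le M$ points and all $r_j\ge r$, then

$$F_m(1)\ge\mathbb P(E_1+\dots+E_M\le r^2)=\Pi_M(r^2).$$

For sharpness, work on a line, where we may take

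$$\phi(y)=e^{-y^2/2}\psi(y),\qquad\psi(y)=\big(y^n/\sqrt{n!}\big)_{n\ge0}\in\ell^2.$$

Let $x=r$, and let distinct points $z_1,\dots,z_M\le0$ tend to $0$. The span of $\phi(Z)$ is spanned by the divided differences $\psi[z_1,\dots,z_{n+1}]$ for $0\le n<M$. Since $\psi$ is smooth, these converge to $\psi^{(n)}(0)/n!$, a nonzero multiple of the $n$-th coordinate vector.

The limits are linearly independent, so the projection onto the span converges to the projection onto the first $M$ coordinates. Thus

$$V(x\mid Z)\to e^{-r^2}\sum_{n\ge M}\frac{r^{2n}}{n!}=\Pi_M(r^2).\qquad\blacksquare$$

## Appendix B. Deriving bounds for arbitrary distances

Translate $x$ to $0$. Let $\mathcal F$ be the Fock space of entire functions on $\mathbb C^d$ with finite norm

$$\|f\|^2=\pi^{-d}\int|f(w)|^2e^{-|w|^2}dw.$$

Its reproducing kernel is $e^{\langle w,z\rangle}$ (see Zhu, 2012). In particular, $|f(w)|\le\|f\|e^{|w|^2/2}$. The normalised kernel functions at real points form a feature map for $k$, so (1) becomes

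$$V(0\mid Z)=\sup\big\{|f(0)|^2/\|f\|^2:\ 0\ne f\in\mathcal F,\ f|_Z=0\big\}. \tag{12}$$

Homogeneous polynomials of different degrees are orthogonal in $\mathcal F$. For a unit vector $e$, we have $\|\langle w,e\rangle^n\|^2=n!$. By Hölder's inequality, any product of $n$ unit linear forms has squared norm at most $n!$.

**Proof of Theorem 2(a).** We prove the lower bound for any finite set $J$ of positive integers and any points $(z_j)_{j\in J}$ with $r_j^2\ge2\pi j$. We use a multivariate version of the classical product for $\sin(w^2/2)$:

$$f(w)=\prod_{j\in J}\Big(1-\frac{\langle w,e_j\rangle^4}{r_j^4}\Big),\qquad e_j=z_j/r_j.$$

It vanishes at these points, and $f(0)=1$. Euler's product for $\sinh$ gives

$$\sum_{j_1<\dots<j_m}(j_1\cdots j_m)^{-2}=\frac{\pi^{2m}}{(2m+1)!}.$$

Since $r_j^{-4}\le(2\pi j)^{-2}$, the part of $f$ of degree $4m$ has norm at most $\sqrt{(4m)!}\;4^{-m}/(2m+1)!$. Using $\binom{4m}{2m}16^{-m}\le3/8$ for $m\ge1$, we get

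$$\|f\|^2\le\sum_{m\ge0}\binom{4m}{2m}\frac{16^{-m}}{(2m+1)^2}\le1+\frac38\Big(\frac{\pi^2}8-1\Big)<1.1.$$

By (12), $V\ge0.9$.

For optimality we use Carlson's theorem (Titchmarsh, 1939, §5.8). It states that a function holomorphic on $\operatorname{Re}\zeta\ge0$, which is $O(e^{a|\zeta|})$ for some $a<\pi$ and vanishes at the nonnegative integers, is identically zero.

Suppose that the variances for $z_j=\sqrt{bj}$ do not tend to zero. Then $\phi(0)$ lies outside the closed span of all the $\phi(z_j)$. So some $f\in\mathcal F$ on $\mathbb C$ vanishes at every $z_j$ and has $f(0)\ne0$. The function $f\big(\sqrt{b(\zeta+1)}\big)$ satisfies Carlson's hypotheses with $a=b/2<\pi$. Hence $f\equiv0$, a contradiction. $\blacksquare$

**Proof of Theorem 2(b) and Corollary 3.** The simplex $\Delta=\{u\in\mathbb R_+^n:\sum_ju_j\le t\}$ has volume $t^n/n!$, and each coordinate has mean $t/(n+1)$ on it. By (11) and Jensen's inequality,

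$$V_n(t)\ge\prod_{j\le n}r_j^2\int_\Delta e^{-\sum_jr_j^2u_j}du\ \ge\ \Big(\prod_{j\le n}\frac{tr_j^2}{j}\Big)\exp\Big(-\frac{t\sum_{j\le n}r_j^2}{n+1}\Big). \tag{13}$$

Taking $n=M$ and $t=1$ gives the lower bound of Corollary 3.

Next, let $n$ be the largest index with $\frac78r_n^2<2\pi n$, or $n=0$ if there is none. Split $Z$ into $Z'=\{z_j:j\le n\}$ and $Z''=\{z_j:j>n\}$. Since $k=k_{1/8}\,k_{7/8}$, we may take $\phi=\phi_{1/8}\otimes\phi_{7/8}$.

The tensor product of a unit vector orthogonal to $\phi_{1/8}(Z')$ and a unit vector orthogonal to $\phi_{7/8}(Z'')$ is orthogonal to all of $\phi(Z)$. Maximising its squared inner product with $\phi(x)$ gives

$$V(x\mid Z)\ge V_{k_{1/8}}(x\mid Z')\,V_{k_{7/8}}(x\mid Z'').$$

The second factor is at least $0.9$, by the proof of (a) applied to the points $\sqrt{7/8}\,z_j$ with $j>n$. If $n=0$, the first factor is one. Otherwise, the exponential in (13) at $t=1/8$ is at least $e^{-r_n^2/8}\ge e^{-2\pi n/7}$. Since $e^{-2\pi/7}/8>1/20$, in both cases

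$$V(x\mid Z)\ge0.9\prod_{j\le n}\frac{r_j^2}{20j}\ge0.9\,\Phi(1/20).$$

For the upper bounds we may assume $d=1$. Fix any $n\le M$, and let $f\in\mathcal F$ vanish on $Z$ with $f(0)\neq0$. Jensen's formula and the inequality between arithmetic and geometric means give, for every $R>0$,

$$\frac1{2\pi}\int_0^{2\pi}|f(Re^{i\alpha})|^2d\alpha\ \ge\ |f(0)|^2\prod_{j\le n}\max\Big(1,\frac{R^2}{r_j^2}\Big)\ \ge\ \frac{|f(0)|^2R^{2n}}{\prod_{j\le n}r_j^2}.$$

Integrating against $2Re^{-R^2}dR$ yields $\|f\|^2\ge|f(0)|^2\,n!/\prod_{j\le n}r_j^2$. By (12), $V\le\prod_{j\le n}r_j^2/n!$ for every $n\le M$. This proves both upper bounds. $\blacksquare$

## Appendix C. Proving the limit for arbitrary kernels

**Proof of Theorem 4.** We extrapolate a random walk back to its starting point. The spectral step follows the Markov type argument of Ball (1992), and the final sampling step is Maurey's empirical method.

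Let $\phi$ now be a feature map of $\kappa$. Let $(X_i)$ be the walk on $\{0,\varepsilon\}^d$ that flips one uniformly chosen coordinate at each step. Its transition operator $P$ is self-adjoint, with spectrum in $[-1,1]$. Consider the polynomial

$$B(q)=\sum_{i=n}^{2n-1}\binom{2n-1}{i}q^i(1-q)^{2n-1-i}=\sum_{j=n}^{2n-1}a_jq^j.$$

We have $\sum_ja_j=1$ and $\sum_j|a_j|\le3^{2n-1}\le9^n$.

For $q\in[0,1]$, $1-B(q)$ is the probability of at least $n$ failures in $2n-1$ trials with success probability $q$. By Markov's inequality it is at most $\min\{1,2(1-q)\}$. Hence $(1-B(u^2))^2\le4(1-u)$ for $u\in[-1,1]$. For uniform $X_0$, the spectral theorem gives

$$\mathbb E\big\|\big((I-B(P^2))\phi\big)(X_0)\big\|^2\le4\,\mathbb E\big[1-\kappa(X_0,X_1)\big]\le4\theta.$$

We can therefore fix a starting point $x$ for which the random vector

$$Y=\phi(x)-\sum_ja_j\phi(X_{2j})=\sum_ja_j\big(\phi(x)-\phi(X_{2j})\big)$$

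satisfies $\|\mathbb EY\|\le2\sqrt\theta$. Each step moves $\phi$ by at most $\sqrt{2\theta}$, so always

$$\|Y\|\le9^n\cdot4n\sqrt{2\theta}\le54^n\sqrt\theta.$$

Let $G$ be the event that fewer than $n/2$ of the first $4n$ steps choose a previously chosen coordinate. On $G$, each $X_{2j}$ with $n\le j<2n$ differs from $x$ in at least $n$ coordinates. It is thus at distance at least $\varepsilon\sqrt n$ from $x$.

Given the past, each of these steps is a repeat with probability at most $4n/d$. For $C\ge4$, a union bound over the set of repeating steps gives

$$\mathbb P(G^c)\le2^{4n}(4n/d)^{n/2}\le(32/\sqrt C)^n.$$

For a large enough absolute constant $C$, it follows that

$$\|\mathbb E[Y\mid G]\|\le2\sqrt\theta+2\,\mathbb P(G^c)\,54^n\sqrt\theta\le2.5\sqrt\theta.$$

Average $N=54^{2n}$ independent copies of $Y$, each conditioned on $G$. The expected squared norm of the average is at most $6.25\theta+\theta\le8\theta$, so some realisation meets this bound. That realisation equals $\phi(x)$ minus a linear combination of features at no more than $nN\le C^n$ points. All these points are at distance at least $\varepsilon\sqrt n$ from $x$, and we take them as $Z$. $\blacksquare$

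## Appendix D. Deriving the guarantees in depth

**Proof of Theorem 5.** Suppose that $h_{l-1}(p+q)\ge h$ for every offset $q$ of the filter. By (3) and (4),

$$\sum_i\frac{s_i(p)^2}{\ell_{l,i}^2}\ge\gamma_l^2h\ge\gamma^2h.$$

So the scaled vector of standard deviations of the pre-activation has norm at least $\gamma\sqrt h$. The corresponding vector of each inducing point has norm at most $\tau$. By the triangle inequality, the pre-activation is at distance at least $(\gamma\sqrt h-\tau)_+$ from every inducing point, whatever the means are. Theorem 1 then gives $h_l(p)\ge T(h)$.

For an $r$-outlier, Theorem 1 also gives $h_1\ge\Pi_M(r^2)$ throughout the receptive field. The lower bound follows by induction on the layer.

For the reverse inequality, take a constant image, so that all positions behave alike. Set all kernel variances and lengthscales to one. Set all mean functions, variational means and variational covariances to zero. Give each filter a single nonzero entry, equal to $\gamma$. By Theorem 1, the first-layer inducing points can be placed so that the image is an $r$-outlier and $h_1$ is arbitrarily close to $\Pi_M(r^2)$.

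Suppose the layers built so far give $h_{l-1}=h$. The next pre-activation has one standard deviation equal to $\gamma\sqrt h$, and all its other coordinates are zero. There are two cases.

- If $\gamma\sqrt h\le\tau$, place an inducing point at the pre-activation. Then $h_l=0=T(h)$.
- Otherwise, place $M$ distinct inducing points on the same coordinate axis, in $[0,\tau]$ and close to $\tau$. By the last assertion of Theorem 1, $h_l$ can be made arbitrarily close to $T(h)$.

These networks are admissible. Since $T$ is continuous, $h_L$ can be made arbitrarily close to $T^{L-1}(\Pi_M(r^2))$. $\blacksquare$

**Proof of Corollary 6.** (a) Put $h_c=\Pi_M(\lambda_c)$. By (8), $\gamma\sqrt{h_c}-\tau\ge\sqrt{\lambda_c}$, so $T(h_c)\ge h_c$. Monotonicity gives $T^{L-1}(h_c)\ge h_c$ for all $L$, and Theorem 5 applies.

(b) Suppose that $T(h)\ge h>0$. Then $\gamma\sqrt h>\tau$, and $\lambda=(\gamma\sqrt h-\tau)^2$ satisfies $\tau+\sqrt\lambda=\gamma\sqrt h\le\gamma\sqrt{\Pi_M(\lambda)}$. This forces $\gamma\ge\gamma_c$.

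For $\gamma<\gamma_c$ we therefore have $T(h)<h$ on $(0,1]$, and by continuity $T^n(1)\downarrow0$. Choose $n$ with $T^n(1)<\tau^2/\gamma^2$, and set $L_0=n+2$. For $L\ge L_0$ and any $r$, the construction above achieves $h_{L-1}<\tau^2/\gamma^2$. Its first case then gives $h_L=0$.

(c) Markov's inequality gives $\Pi_M(\lambda)\le\min(1,\lambda/M)$, so $\gamma_c\ge\tau+\sqrt M$. Chebyshev's inequality gives $\Pi_M(M+M^{2/3})\to1$. Inserting this value of $\lambda$ in (8) shows that $\gamma_c^2\sim M$.

Fix $\delta\in(0,1)$. For $\lambda\le(1-\delta)M$, Chebyshev's inequality also gives $\lambda/\Pi_M(\lambda)\ge\delta^2M^2$. Such a $\lambda$ cannot be a minimiser when $M$ is large. Since $\lambda_c\le\gamma_c^2$, we obtain $\lambda_c\sim M$. Finally, $\Pi_M(\lambda_c)\ge\lambda_c/\gamma_c^2\to1$. $\blacksquare$

**Proof of Proposition 7.** Put $\varepsilon=1/(4\gamma)$. For $|y|\le\varepsilon$, Corollary 3 gives

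$$V(y\mid Z)\le y^2(y-\varepsilon)^2/2\le2\varepsilon^2y^2.$$

Hence $\mathbb E\big[|y_{l+1}|\,\big|\,y_l\big]\le|y_l|/2$ whenever $|y_l|\le\varepsilon$.

Suppose that $|y_n|\le\varepsilon/2$. The process $2^{l-n}|y_l|$ for $l\ge n$, stopped when $y_l$ first leaves $[-\varepsilon,\varepsilon]$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1/2$ it never exceeds $\varepsilon$. On that event the process is never stopped, and $y_l\to0$.

Since $h_l\le1$, the chain enters $[-\varepsilon/2,\varepsilon/2]$ from any state in one step with probability at least $\beta=\mathbb P(\gamma|\xi_1|\le\varepsilon/2)>0$. So at every time, the conditional probability of $\{y_l\to0\}$ given the past is at least $\beta/2$. By Lévy's zero–one law, this event has probability one. On it, $h_l=V(y_l\mid Z)\to0$. $\blacksquare$
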